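# A Conditional Factor-Two Barrier for Fixed-Charge Transportation on Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single-sink fixed-charge transportation problem has a greedy 2-approximation and a fully polynomial approximation scheme. Its routes form a star. This paper asks whether approximation schemes extend to route graphs of bounded treewidth when supplies and demands are encoded in binary. Under a standard lattice assumption, polynomial ones do not. For a certain constant treewidth, a polynomial algorithm with a fixed worst-case ratio below 2 would solve learning with errors in dimension $n$ in time $2^{O(n^{1-c})}$, where $c>0$. This holds for polynomial moduli that exceed the error bound by a polynomial factor. In contrast, for every fixed treewidth and every fixed $\varepsilon>0$, the ratio $1+\varepsilon$ is attained in time $N^{O(\log N)}$, where $N$ is the input length.

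*Key words:* fixed-charge transportation problem, treewidth, worst-case analysis, approximation schemes, network coding, learning with errors

## 1 Introduction

In the fixed-charge flow problem (FCFP), supplies $D_v$ have to be routed through a directed network $(V,A)$. Negative supplies are demands. The problem reads

$$Z=\min\sum_{e\in A}(c_ex_e+f_ey_e)\tag{1}$$

$$\text{s.t.: }\sum_{e\text{ out of }v}x_e-\sum_{e\text{ into }v}x_e=D_v\quad\text{for }v\in V,\tag{2}$$

$$0\le x_e\le b_ey_e,\quad y_e\in\{0,1\}\quad\text{for }e\in A.\tag{3}$$

All data are integers encoded in binary, $b_e,c_e,f_e\ge0$, and $N$ denotes the input length. An infeasible instance has $Z=\infty$. The fixed-charge transportation problem (FCTP) is the case in which the arcs are uncapacitated routes from suppliers to customers. Treewidth always refers to the underlying undirected graph.

Görtz and Klose (2006) study the single-sink case as a subproblem of the FCTP. They obtain greedy algorithms with ratios 2 and 3/2 and ask for approximation schemes. Fully polynomial schemes are known for a single sink (Chauhan et al., 2005) and for single-item lot-sizing (van Hoesel and Wagelmans, 2001). Angulo and Van Vyve (2017) solve the FCTP on trees in pseudo-polynomial time. Chen et al. (2025) give a scheme for a fixed number of sources and zero unit costs. They also rule out constant ratios in general, by reductions that do not bound the treewidth. For related capacitated problems of bounded width, Lampis (2014) obtains schemes that may exceed the capacities slightly.

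On networks of bounded treewidth, dynamic programming solves the FCFP in pseudo-polynomial time. It is therefore natural to expect a polynomial approximation scheme. The main result of this paper (Props. 1 and 2) is that, for a certain constant treewidth, even the ratio $2-\varepsilon$ is out of reach in polynomial time, unless learning with errors (LWE) can be solved in time $2^{O(n^{1-c})}$ for some $c>0$. Regev (2009) relates LWE to worst-case lattice problems. For polynomial moduli and errors of order $\sqrt n$, the standard algorithms need time $2^{\Theta(n)}$ (Herold et al., 2018).

An NP-hardness proof cannot be expected in place of this result. Prop. 3 gives a quasi-polynomial approximation scheme for every fixed treewidth, so such a proof would put NP into quasi-polynomial time. Under the LWE assumption, quasi-polynomial time is thus both necessary and sufficient.

The reduction uses gadgets that cost 1 for prescribed flow values and at least 2 for all others. Many such gadgets can jointly test a subset-sum equation, but evading one test raises the total cost only slightly. The same gadgets must hence serve many tests, without needing too many prescribed values. This is achieved by a linear network code that is shorter than any routing of its messages.

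Sect. 2 describes the code and Sect. 3 the reduction. Sect. 4 presents the approximation scheme, and Sect. 5 lists open questions.

## 2 A network code that is shorter than any routing

Codes of the following kind are the ones that the conjecture of Li and Li (2004) would exclude. The idea of the exchange used in the proof is adapted from the finite network of OpenAI (2026), which is cited from memory. No novelty is claimed for the existence of such a code, and its properties are verified here in full.

**Lemma 1.** There exist a directed multigraph $H$ with $m$ edges and two nodes $s,t$, positive integers $K,h_1,\dots,h_K$, ranks $\operatorname{rk}(e)\in\{1,\dots,K\}$, and integer linear forms $U_e(\theta_1,\dots,\theta_K)$ and $V_e(\xi_1,\dots,\xi_K)$ with these properties.

(a) For all $\theta,\xi$, the numbers $U_e(\theta)V_e(\xi)$ form an $s$–$t$ flow of value $\sum_j\theta_j\xi_j$. Negative flows are allowed.

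(b) $U_e$ depends only on the $\theta_j$ with $j\le\operatorname{rk}(e)$.

(c) With directions ignored, every $s$–$t$ path on edges of rank at least $j$ has at least $h_j$ edges.

(d) $\sum_jh_j\ge m+1$.

*Proof.* A *block* has nodes $O,T,p_1,\dots,p_5,q_1,\dots,q_5$ and a sign $\lambda=\pm1$. It receives numbers $x_i$ at $p_i$, numbers $y_j$ at $O$, and twenty side messages $z_{ij}$, $i\ne j$, at $O$. The following transmissions use mutually edge-disjoint paths.

- $x_i$ is sent from $p_i$ to $T$ over two edges.
- $\sum_ix_i$ is sent from $T$ to $O$ over three edges.
- $z_{ij}$ is sent from $O$ to $p_i$ over one edge. Then $z_{ij}+x_i$ is sent from $p_i$ to $q_j$ and on to $T$, over one edge each.
- $y_j+\lambda\big(\sum_ix_i+\sum_{i\ne j}z_{ij}\big)$ is sent from $O$ to $q_j$ over two edges.

Node $T$ thus learns all $x_i$ and $z_{ij}$, and $q_j$ learns $y_j+\lambda x_j$. A block has $10+3+60+10=83$ edges.

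Give $O,p_i,q_j,T$ the heights $0,1,2,3$. With the obvious heights on subdivision nodes, every edge joins consecutive heights. Moreover, $p_j$ and $q_j$ are not adjacent. Within a block, the undirected distances $p_j$–$T$ and $O$–$q_j$ are hence 2, while the distances $O$–$T$ and $p_j$–$q_j$ are at least 3.

Now take three stages of 25 blocks each, indexed by the lines $(\cdot,j,k)$, $(i,\cdot,k)$ and $(i,j,\cdot)$ of $\{1,\dots,5\}^3$. Each triple occupies one of the five positions in one block of every stage, and it owns two registers. The first register passes from $p$ to $T$ in stages 1 and 3, and from $O$ to $q$ in stage 2. The second register uses the other passage. Between consecutive stages, each register travels over a link of its own with four edges. With the signs $+1,-1,+1$, the registers evolve as

$$(x,y)\to(x,x+y)\to(-y,x+y)\to(-y,x).$$

Each of the 250 initial register contents is regarded as a message whose destination is the exit of the other register.

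The source and destination of such a message are at distance at least 15. Indeed, a connecting path uses an even number of links, and four links already have 16 edges. If it uses two links, both belong to the message's own triple, as the indices of the blocks show. The path must then change registers in one of the three blocks, so it has at least $8+2+2+3$ edges. Each of the 1500 side messages has distance 3, since a link is longer than that.

There are thus $K=1750$ messages $\xi_j$, with distance bounds $d_j\in\{3,15\}$. These bounds sum to $8250$, while the number of edges is $75\cdot83+500\cdot4=8225$.

Add nodes $s$ and $t$. For message $j$, add a path from $s$ to its source and a path from its destination to $t$. Both have $15j$ edges of rank $j$ and transmit $\xi_j$. All other edges get rank $K$. Put $h_j=30j+d_j$, which gives (d). A path as in (c) either uses both added paths of message $j$, or it has at least $30j+15$ edges. This proves (c).

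Let $V_e(\xi)$ be the number transmitted on $e$. At every node other than $s,t$, the outgoing numbers are integer combinations $V_e=\sum_{e'}\gamma_{e'e}V_{e'}$ of the incoming ones, and these dependencies are acyclic. Put $U_e=\theta_j$ on the edge that delivers $\xi_j$ to $t$. Going backwards, define $U_{e'}=\sum_e\gamma_{e'e}U_e$. At each such node, the inflow and outflow of $UV$ both equal $\sum_{e',e}\gamma_{e'e}V_{e'}U_e$. This proves (a).

Comparing the outflow of $s$ with the inflow of $t$, for all $\xi$, shows that $U_e=\theta_j$ on both added paths of message $j$. This proves (b). □

## 3 A lower bound for polynomial algorithms

For $a\in\mathbb Z^n$, let

$$\Lambda(M)=\{\langle a,\mu\rangle:\mu\in\mathbb Z^n,\ \|\mu\|_\infty\le M\}.$$

The following reduction needs no complexity assumption.

**Proposition 1.** *There is a constant $w_0$ with the following property. For every $\delta\in(0,1)$ there is an $\eta\in(0,1)$ such that, for every fixed $\varepsilon\in(0,1)$, a pair $(a,\tau)\in\mathbb Z^n\times\mathbb Z$ of encoding length $L$ can be transformed in time $2^{O(n^{1-\eta})}L^{O(1)}$ into a number $Z_0>0$ and an FCTP instance. The instance has treewidth at most $w_0$, zero unit costs and fixed charges in $\{0,1\}$. Furthermore,*

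*(i) if $\tau=\langle a,\xi^*\rangle$ for some $\xi^*\in\{0,1\}^n$, then $Z\le Z_0$;*

*(ii) if $\tau\notin\Lambda(n^\delta)$, then $Z\ge(2-\varepsilon)Z_0$.*

An FCFP instance is constructed first and converted to the FCTP at the end.

### 3.1 Construction of the network

**Parameters.** Let $h=\max_jh_j$. Let $\kappa\ge2$ bound the sum of the absolute coefficients of every form in Lemma 1. Fix an even integer $r\ge Kh$ so large that, with $P=mr+(m+1)h$,

$$\alpha:=\Big(1-\frac Kr\Big)\frac{(m+1)r}{P}>1.\tag{4}$$

These are absolute constants. We may assume that $n$ is large and $a\neq0$. Put

$$d=\Big\lfloor\frac{\delta\log n}{2\log(\kappa^2PKr)}\Big\rfloor,\qquad b=\Big\lceil\frac n{r^{d+1}}\Big\rceil,\qquad E=\Big\lceil\frac{r^{d+1}}{\alpha^d}\ln\frac1\varepsilon\Big\rceil .$$

Then $b\ge K^d$ and $F:=r\kappa^{2d}P^d\le n^\delta$. Pad $a$ with zeros to length $br^{d+1}$, and put $\Gamma=4\kappa^{2d}\|a\|_1$.

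Let $Q$ be the least integer that exceeds both $|\tau|+F\|a\|_1$ and $\Gamma$ times the total number of selectors and connectors created below. That number does not depend on $Q$.

**Components.** A *wire* is a network with a left and a right end whose supplies sum to zero. It *carries* $z$ if $z$ further units enter at the left end and leave at the right end. Supplies are added when nodes are identified. Arcs without a fixed charge are called free.

The *selector* for a finite set $S\subset\mathbb Z$ is the following wire. Let $C=1+\max_{\sigma\in S}|\sigma|$. A source has supply $2C$, and each end has demand $C$. For each $\sigma\in S$, an arc with charge 1 and capacity $2C$ leads from the source to a node $v_\sigma$. From there, free arcs of capacities $C-\sigma$ and $C+\sigma$ lead to the left and right end, respectively.

At least one charged arc must be used. If only the one for $\sigma$ is used, the selector carries $\sigma$. Hence every value in $S$ can be carried at cost 1, and every other value costs at least 2. A selector that carries a value in $S$ is called *good*. There will be no charges outside the selectors.

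A *connector of level $\ell$* is a pair of opposite free arcs of capacity $\Gamma Q^\ell$.

A *fold of level $\ell$* between two nodes $v,v'$ consists of $r$ wires in series, with junctions numbered $0,\dots,r$. Connectors of level $\ell$ join the even junctions to $v$ and the odd ones to $v'$. Suppose that $z$ enters at junction 0 and leaves at junction $r$, and that the $i$-th wire carries

$$z+(-1)^{i-1}\varphi_i.\tag{5}$$

Then the fold moves $\sum_i\varphi_i$ from $v$ to $v'$, and no connector carries more than $2\max_i|\varphi_i|$.

**Channels.** Take $E$ complete ordered $K$-ary trees of height $d$, and call their nodes *channels*. Number all leaves $1,2,\dots$ from left to right. The *levels* of a channel are the numbers of the leaves below it. A channel of height $i$ has *dimension* $br^{d-i}$.

The channels are processed in postorder from right to left. Thus children come in the order $K,\dots,1$ and precede their parent. A channel is *active* if it has been processed and has no processed parent. When a channel is processed, all channels that stay active have higher levels.

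The construction starts from a single placeholder for a wire. Processing a channel $\nu$ replaces every current placeholder as described in Step 1 or Step 2. Each placeholder holds a vector $\theta_\nu$ of the appropriate dimension for every active channel. New placeholders inherit the vectors of channels that stay active. A superscript $(i)$ denotes the $i$-th of $r$ equal parts of a vector.

*Step 1 ($\nu$ is the leaf $\ell$).* Replace the placeholder by a fold of level $\ell$, whose junctions $0$ and $r$ are the ends. The fold lies between two new nodes with supplies $Q^\ell\tau$ and $-Q^\ell\tau$. Its $i$-th placeholder gets $\theta_\nu=(-1)^{i-1}Q^\ell a^{(i)}$.

*Step 2 ($\nu$ has children $\nu_1,\dots,\nu_K$).* Replace the placeholder by $P$ placeholders in series, and add a new copy of the node set of $H$. The series consists of $m+1$ *spacers* of $h$ placeholders each, alternating with $m$ groups of $r$ placeholders, one group per edge of $H$.

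The group of $e$ is made into a fold between the tail and the head of $e$. Its level is the highest level of $\nu_{\operatorname{rk}(e)}$. Its $i$-th placeholder gets

$$\theta_\nu=(-1)^{i-1}U_e\big(\theta_{\nu_1}^{(i)},\dots,\theta_{\nu_K}^{(i)}\big),$$

where the form is applied entrywise. Placeholders in spacers get $\theta_\nu=0$. Finally, the left end is joined to $s$, and the right end to $t$, by connectors of the highest level of $\nu$.

*Step 3 (all channels are processed).* A *message* for a channel of height $i$ is an integer vector of its dimension with entries of absolute value at most $\kappa^i$. Replace each placeholder by the selector for the set of all sums

$$\sum_{\nu\text{ active}}\langle\theta_\nu,\xi_\nu\rangle,\qquad\xi_\nu\text{ a message for }\nu.\tag{6}$$

The instance is the resulting outermost wire, carrying 0. Let $Z_0$ be its number of selectors.

By induction, a vector $\theta_\nu$ of height $i$ has the form $\sum_\ell Q^\ell\theta_{\nu,\ell}$, where $\ell$ runs over the levels of $\nu$. The entries of $\theta_{\nu,\ell}$ are integer multiples of entries of $a$ in distinct positions, with multipliers of absolute value at most $\kappa^i$. Hence every message satisfies

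$$\langle\theta_\nu,\xi_\nu\rangle=\sum_\ell Q^\ell x_\ell\quad\text{with }x_\ell\in\Lambda(\kappa^{2d}).\tag{7}$$

The terms of such sums with distinct levels up to $\ell$ have total absolute value at most $\Gamma Q^\ell/2$.

### 3.2 Cost of the instance

Every placeholder has now become a wire. The channels that were active while it was a placeholder are called its active channels.

**Lemma 2.** In case (i) of Prop. 1, $Z\le Z_0$.

*Proof.* We show, from the selectors outwards, that each wire can carry any sum (6) over its own active channels at cost 1 per selector. For selectors this holds by definition. In Steps 1 and 2, pass the messages of the channels that stay active to all new wires. Their contribution $z$ then runs along the whole series.

In Step 1, give the $i$-th wire the message $\xi^{*(i)}$ for $\nu$. By (5), the fold moves $Q^\ell\langle a,\xi^*\rangle=Q^\ell\tau$, as required.

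In Step 2, give the $i$-th wire in the fold of $e$ the message $V_e(\xi_{\nu_1}^{(i)},\dots,\xi_{\nu_K}^{(i)})$. Give the spacers the message 0. Apply Lemma 1(a) to every coordinate and sum. It follows that the folds together move $\sum_j\langle\theta_{\nu_j},\xi_{\nu_j}\rangle$ from $s$ to $t$.

All connector capacities are respected, by Lemma 1(b), (7) and the bound following (5). □

For case (ii), let $\ell$ be a level of an active channel of height $i$ of a wire $W$. Let $|W|$ count the selectors and connectors in $W$. In a given solution, $W$ is *regular at $\ell$* if the value it carries lies in

$$Q^{\ell+1}\mathbb Z+Q^\ell\Lambda(\kappa^{2d}P^{d-i})+\big[-|W|\Gamma Q^{\ell-1},\,|W|\Gamma Q^{\ell-1}\big].\tag{8}$$

By (7), a good selector is regular at every level.

**Lemma 3.** Assume case (ii). Let the wire $W$ arise from processing $\nu$, and call the $r$ or $P$ wires in its series its parts.

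(a) If $W$ is irregular at a level of a channel that stays active, then so are all its parts.

(b) If $\nu$ is the leaf $\ell$, then at least one part is irregular at $\ell$.

(c) If $W$ is irregular at a level $\ell$ of the child $\nu_j$, then at least $h_j$ parts are irregular at $\ell$.

*Proof.* (a) Sum flow conservation over the junctions to the left of a part. The values carried by $W$ and by that part differ by a signed sum of flows on the connectors of this step. All these connectors have lower levels. Regularity of the part would therefore imply regularity of $W$.

(b) Let the parts carry $z_1,\dots,z_r$. Conservation over the odd junctions and the new node attached to them gives $\sum_i(-1)^{i-1}z_i=Q^\ell\tau$. If all parts were regular, then

$$|Q^\ell(\tau-x-Qk)|\le|W|\Gamma Q^{\ell-1}<Q^\ell$$

for some $x\in\Lambda(F)$ and $k\in\mathbb Z$. Thus $\tau-x=Qk$. Since $|\tau-x|<Q$, we get $\tau=x\in\Lambda(n^\delta)$, a contradiction.

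(c) Consider the graph whose nodes are the junctions and the nodes of $H$, and whose edges are the parts and connectors of this step. Call an edge open if it is a part irregular at $\ell$ or a connector of level at least $\ell$.

Suppose that no open path joins the ends. Let $X$ be the set of nodes reachable from the left end. The value carried by $W$ is the net flow out of $X$. It is a signed sum over at most $P$ regular parts and some connectors of level below $\ell$. Since $\nu_j$ has height one less than $\nu$, this value lies in the set (8) for $W$, a contradiction.

Hence there is a simple open path between the ends. If it enters a spacer, it traverses all $h\ge h_j$ parts of that spacer. Otherwise it runs from $s$ to $t$ through folds of edges of rank at least $j$. Each passage between two nodes of $H$ uses at least one part. By Lemma 1(c), the path contains at least $h_j$ parts. □

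**Lemma 4.** In case (ii), $Z\ge(2-\varepsilon)Z_0$.

*Proof.* Go through the construction backwards, maintaining numbers $u$ and $u(\nu)$ for the active channels, with the following meaning. In every current wire, the proportion of good selectors is at most $u$. It is at most $u(\nu)$ if the wire is irregular at some level of $\nu$.

For the selectors, take $u=1$ and $u(\nu)=0$ for all roots $\nu$. All parts of a wire contain equally many selectors. Let $\beta=u-u(\nu)$ for the channel $\nu$ treated next. Lemma 3 justifies the following updates.

- If $\nu$ is a leaf, decrease $u$ by $\beta/r$.
- Otherwise keep $u$, and set $u(\nu_j)=u-\beta h_j/P$ for each child.

The numbers of all other active channels remain unchanged.

We claim that treating a channel of height $i$ and all its descendants decreases $u$ by $G_i\beta$, where $G_i$ depends only on $i$ and

$$\alpha^i/r^{i+1}\le G_i\le1/r.$$

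For leaves, $G_0=1/r$. For $i>0$, put $g=G_{i-1}$, and let $\sigma_j$ be the total decrease after the first $j$ subtrees. When child $j$ is reached, $u-u(\nu_j)=\beta h_j/P-\sigma_{j-1}$. Hence $\sigma_j=(1-g)\sigma_{j-1}+g\beta h_j/P$, and

$$G_i=g\sum_{j=1}^K\frac{h_j}P(1-g)^{K-j}.$$

This is at most $g$, because $Kh\le P$. By Lemma 1(d) and (4), it is at least $g(1-K/r)(m+1)/P=g\alpha/r$. The claim follows.

Each root has $u(\nu)=0$, so each tree multiplies $u$ by $1-G_d$. In the end, $u=(1-G_d)^E\le\varepsilon$. At most $\varepsilon Z_0$ selectors are thus good, and all others cost at least 2. □

*Proof of Prop. 1.* Lemmas 2 and 4 give (i) and (ii).

For each replacement, put its junctions and new nodes into one bag. Each part meets the rest of the network only in its two ends, and a selector has a decomposition with bags of size four containing both ends. The treewidth is therefore at most the constant $w_0=P+|V(H)|$.

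There are at most $2EK^d$ channels, so $Z_0\le P^{2EK^d}$. Each selector has at most $(2\kappa^d+1)^{Eb}$ values. Since $b\ge K^d$, the logarithm of the number of arcs is

$$O(Ebd)=O(nd/\alpha^d)=O(n^{1-\eta}),\qquad\eta=\frac{\delta\log\alpha}{4\log(\kappa^2PKr)}.$$

All numbers have $L^{O(1)}$ bits, which gives the time bound.

Finally, replace each arc $e=(v,v')$ by a supplier with supply $b_e$. It has a free route to $v$ and a route with charge $f_e$ to $v'$. Node $v$ becomes a customer with demand $\sum_{e\text{ out of }v}b_e-D_v$; a negative value would signal infeasibility. Shipping $x_e$ to $v'$ and $b_e-x_e$ to $v$ matches the solutions of the two instances at equal cost. The route graph is a subdivision of the network, so the treewidth bound persists. □

### 3.3 Consequence for learning with errors

An LWE instance consists of a uniformly random matrix $M\in\mathbb Z_q^{p\times n}$ and a vector $y\in\mathbb Z_q^p$. One has to decide whether $y$ is uniformly random, or whether $y\equiv Mx+e\pmod q$ for some $x$ and an integer error vector with $\|e\|_\infty\le B$. Gaussian errors are covered by truncating their tails.

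**Proposition 2.** *Fix $\delta\in(0,1)$ and $k\ge1$. There is an $\eta>0$ with the following property. Suppose that, for some $\varepsilon>0$, the FCTP on graphs of treewidth at most $w_0$ has a $(2-\varepsilon)$-approximation algorithm with running time $2^{O((\log N)^{1+\eta})}$. Then LWE with $q\le n^k$, $1\le B\le q/n^\delta$ and $p=\lceil3k/\delta\rceil n$ can be decided, with error probability $o(1)$, in time $2^{O(n^{1-\eta^2/2})}$.*

*Proof.* Represent residues in $[0,q)$ and consider the system $Mx+e-qv=y$. In the non-uniform case, it has an integer solution with $0\le x_i<q$, $|e_i|\le B$ and $-1\le v_i\le nq+1$. Writing $x_i$, $e_i+B$ and $v_i+1$ in binary gives a system with $n'=O(n\log n)$ unknowns and a 0–1 solution.

Let $F'=(n')^{\delta/3}$, which is at most $n^{\delta/2}$ for large $n$. Add the equations with weights that are successive powers of a sufficiently large integer of polynomial size. The resulting equation $\langle a,\xi\rangle=\tau$ is equivalent to the system for all integer $\xi$ with $\|\xi\|_\infty\le F'$.

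Any such solution yields $y\equiv Mx+e$ with $\|e\|_\infty\le6F'B$. For uniform $y$, this has probability at most

$$q^n\Big(\frac{12F'B+1}q\Big)^p\le n^{kn}\big(13n^{-\delta/2}\big)^p=o(1).$$

Apply Prop. 1 with the parameters $\delta/3$ and $\varepsilon/2$, and take $\eta$ from it. Test the resulting instance for feasibility, and run the approximation algorithm if it is feasible. This distinguishes the two cases. Since $\log N=O((n')^{1-\eta})$, the time is $2^{O((n')^{1-\eta^2})}$. □

## 4 A quasi-polynomial approximation scheme

This section shows that the running time cannot be left unrestricted in Prop. 2 even at the quasi-polynomial level. The method combines list trimming (Ibarra and Kim, 1975) with region growing (Leighton and Rao, 1999). Its notation is independent of Sects. 2 and 3.

**Proposition 3.** *For every fixed $w$ and all $\varepsilon\in(0,1)$, a feasible solution of cost at most $(1+\varepsilon)Z$ to a feasible FCFP instance of treewidth at most $w$ can be computed in time $2^{O(\varepsilon^{-1}\log^2(N/\varepsilon))}$.*

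### 4.1 Reduction to unit charges

Some optimal flow is integral, and $Z=0$ can be recognized by a flow computation. Otherwise, try all powers of two to find $Z'\in[Z,2Z]$. Put $\omega=\varepsilon Z'/|A|$ and $J=\lceil|A|/\varepsilon\rceil$.

Replace each arc $e$ by $J+1$ free arcs in series. The capacity of the $j$-th is the largest integer flow in $[0,b_e]$ that costs less than $j\omega$ on $e$. Parallel to each of the first $J$ arcs, add an arc of capacity $b_e$ and *price* 1.

An optimal flow needs total price at most $Z/\omega$. Conversely, an integral flow of price $p$ has original cost at most $(p+|A|)\omega$. A ratio $1+\varepsilon$ for the price hence gives a ratio $1+3\varepsilon$ for the cost. Add a common source and a common sink, joined by free arcs to the supply and demand nodes. The network now has $m=(N/\varepsilon)^{O(1)}$ arcs and still has bounded treewidth.

For fixed treewidth, a binary tree decomposition of bounded width and logarithmic depth can be found in polynomial time (Bodlaender and Hagerup, 1998). Assign each arc to a bag and split the arcs of each bag in a balanced way. This gives a binary tree of arc sets, called *clusters*, of depth $h=O(\log m)$. The root contains all arcs, and the leaves are single arcs.

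The boundary $\partial C$ of a cluster consists of the source, the sink, and the nodes incident to arcs both inside and outside $C$. Its size is at most a constant $k$.

For $Y\subseteq C$, a *flow on $Y$* respects the capacities and is conserved outside $\partial C$. Its net outflows on $\partial C$ form its *boundary vector* $z$. Let $P(Y)$ be the set of these vectors, and let $\mu(Y,S)=\max\{z(S):z\in P(Y)\}$, where $z(S)=\sum_{v\in S}z_v$. These maxima are integers, and by the theorem of Gale (1957),

$$P(Y)=\{z:z(\partial C)=0,\ z(S)\le\mu(Y,S)\text{ for all }S\subseteq\partial C\}.\tag{9}$$

Given a flow $x$ on $Y$, every $e\in C$ yields a forward residual arc of width $b_e-x_e$ and a backward one of width $x_e$. Forward arcs outside $Y$ keep their price. All other residual arcs are free. The width of a path is its least arc width.

Fix positive integers $B$ and $r$. For boundary nodes $u\ne v$, let $\Delta_{uv}$ be the largest width of a residual $u$–$v$ path of price at most $B/r$, or 0 if there is none. Put $\Delta(S)=\max_{u\in S,v\notin S}\Delta_{uv}$, with an empty maximum equal to 0.

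**Lemma 5.** For given $C,B,r$ there is a set $\mathcal A$ of $m^{O(r)}$ numbers with the following property. For every flow on a set $Y\subseteq C$ of price at most $B$, and every $S\subseteq\partial C$, the value $z(S)$ is within $m\Delta(S)$ of an element of $\mathcal A$.

*Proof.* Write $\Delta=\Delta(S)$. Let $\rho(v)$ be the least price of a path from $S$ to $v$ on residual arcs wider than $\Delta$. For $t\in[0,B/r)$, the set $X=\{v:\rho(v)\le t\}$ meets $\partial C$ exactly in $S$.

Put $B_C=B$. For a cluster $R$ below $C$ with parent $R'$, let $B_R$ be the least of $B_{R'},B_{R'}/2,B_{R'}/4$ that is at least the price of $Y\cap R$. Then $B_R$ is at most twice that price plus $B_{R'}/4$. By induction, the $B_R$ at any one depth sum to at most $4B$.

Call $R$ critical if $t<\rho(v)\le t+B_R$ for some $v\in\partial R$. For uniformly random $t$, the expected number of critical clusters is at most $4k(h+1)r$. Fix a $t$ that does not exceed this bound. Starting from $C$, split critical clusters until each part is noncritical or a single arc.

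Then $z(S)$ is the sum, over all parts $R$, of the net flow that $R$ sends out of $X$. We estimate these contributions.

For a noncritical part, let $M_R$ be the maximum of $\mu(Y',X\cap\partial R)$ over all $Y'\subseteq R$ of price at most $B_R$. The contribution is at most $M_R$. Suppose that it is less than $M_R-|R|\Delta$. Decompose the difference between a maximizing flow and $x|_R$ into at most $|R|$ residual cycles and paths between boundary nodes. One path then leads from $X\cap\partial R$ to $\partial R\setminus X$, has width above $\Delta$, and has price at most $B_R$. This would make $R$ critical.

For a single arc $e$, note that no free residual arc wider than $\Delta$ leaves $X$. The contribution is therefore within $\Delta$ of $0$ or of $b_e$.

Thus $z(S)$ is within $m\Delta$ of a number determined by the splitting tree, the ratios $B_R/B_{R'}$, the sets $X\cap\partial R$, and one bit per single arc. This information has $O(hr)$ bits. □

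### 4.2 The algorithm

Put $r=\lceil2k^2h/\varepsilon\rceil$. A list of arc sets is built for every cluster $C$, from the leaves upwards.

*Step 1.* For a leaf, list $\emptyset$ and $C$. For any other cluster, list the set of its free arcs, and run Steps 2 and 3 for each $B=1,\dots,m$.

*Step 2.* Consider the unions $Y$ of price $B$ of one set from each child's list. Search for a point $z\in P(Y)$ that lies in no $P(Y')$ with $Y'$ listed for this $B$. If no point is found, go to the next $B$.

*Step 3.* Compute a flow on $Y$ with boundary vector $z$. For every pair $u\ne v$ with $\Delta_{uv}>0$, add to $Y$ the arcs of a path attaining $\Delta_{uv}$. List the resulting set $Y^+$ and return to Step 2.

The search in Step 2 only examines the solutions of $|\partial C|$ independent equations of the forms $z(S)=\mu(Y,S)$ or $z(S)=\mu(Y',S)+1$.

*Proof of Prop. 3.* The search succeeds whenever an uncovered integer point exists. To see this, choose for each $Y'$ an inequality of (9) that the point violates, necessarily by at least 1. The points of $P(Y)$ that violate all chosen inequalities by at least 1 form a nonempty polytope. Its vertices are among the examined points. These points, and suitable flows for them, have a common denominator of at most $k!$.

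Step 3 raises the price by a factor of at most $1+k^2/r$. By induction, the boundary vector of any integral flow of price $p$ in $C$ belongs to $P(Y)$ for a listed set of price at most $(1+k^2/r)^hp\le(1+\varepsilon)p$. At the root, choose the cheapest listed set that carries the whole demand, and compute an integral flow on it.

It remains to bound the lists. Augmenting along the added paths shows that

$$\mu(Y^+,S)\ge z(S)+\Delta(S)\quad\text{for all }S.\tag{10}$$

Round each positive $\Delta_{uv}$ down to a power of two, and let $\hat\Delta(S)$ be the resulting maxima. Choose a basis from the characteristic vectors of the sets $S$, greedily by nondecreasing $\hat\Delta(S)$ and with fixed tie-breaking. Each characteristic vector of a set $S$ is then a combination of those of basis sets $S_i$ with $\hat\Delta(S_i)\le\hat\Delta(S)$. By Cramer's rule, the coefficients have absolute value at most $k!$.

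For each execution of Step 3, record:

- the rounded values $\Delta_{uv}$;
- for each $S_i$, an element of $\mathcal A$ as in Lemma 5;
- the deviation of $z(S_i)$ from that element, rounded down to a multiple of $\hat\Delta(S_i)/(k\cdot k!)$.

The deviation is zero when $\hat\Delta(S_i)=0$. There are $N^{O(1)}m^{O(r)}$ possible records.

Suppose that a later point $z'$, for the same $C$ and $B$, had the same record as $z$. Then $|z'(S)-z(S)|\le\hat\Delta(S)$ for all $S$. By (9) and (10), $z'\in P(Y^+)$, contrary to Step 2.

The lists hence have length $N^{O(1)}m^{O(r)}$. All computations are polynomial in this length and the input size, since $k$ is fixed and the paths are found by shortest-path computations. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □

## 5 Conclusions

With binary supplies and demands, bounded treewidth permits every ratio $1+\varepsilon$ in quasi-polynomial time. At a certain constant treewidth, however, no fixed ratio below 2 is attainable in polynomial time, provided that LWE in the range of Prop. 2 has no $2^{O(n^{1-c})}$-time algorithm for any $c>0$. The approximation schemes for a single sink therefore have no polynomial counterpart for bounded treewidth under this assumption.

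Three questions remain open. The constant $w_0$ is very large, and the least treewidth at which the barrier appears is unknown. It is not settled here whether some constant ratio is attainable in polynomial time for every fixed treewidth. Finally, it would be of interest to replace the lattice assumption by the exponential time hypothesis.
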